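\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{Translation and Scale Invariant Online Algorithm with Minimax Switching Regret for Adversarial Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the adversarial bandit problem with $M$ arms, where the losses are fixed in advance and lie in an unknown interval of length $D$. We construct an online algorithm whose expected regret after $T$ rounds is $O(D\sqrt{PMT})$ against every arm sequence with $P$ constant pieces. The algorithm knows none of $D$, $P$ and $T$, and its selections are unchanged when the losses are translated or scaled. The bound has no logarithmic factor and is minimax optimal up to an absolute constant. Even for losses in $[0,1]$, the best earlier bounds were larger by a factor $\log^4T$ when $P$ is unknown, and by the square root of a logarithm when $P$ is known. Given a prior on arm sequences, the same algorithm also keeps, up to a constant, the guarantee of Gokcesu and Gokcesu against generic competition classes.
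\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Preliminaries}
In the multi-armed bandit problem, a learner picks one of $M$ arms in each of $T$ rounds and sees the loss of that arm only \cite{book}. The adversarial version \cite{auer} has no statistical model. The learner is judged by its regret, the amount by which its total loss exceeds that of a competing arm sequence. Against a fixed arm and for losses in $[0,1]$, the minimax regret is $\Theta(\sqrt{MT})$ \cite{auer,audibert}. We determine the corresponding rate when the competition may change arms, and the number of changes, the loss range and the horizon are all unknown.

\subsection{Adversarial Bandits with Switching Competitions}
Suppose that the competition has $P$ constant pieces and the losses are in $[0,1]$. For $PM\le T$, the regret is $\Omega(\sqrt{PMT})$ in the worst case. If $P$ is known, Exp3.S and its refinements attain $O(\sqrt{PMT\log(eMT/P)})$ \cite{auer,audibert,book}. To our knowledge, this logarithmic gap had not been closed.

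For unknown $P$, rates that are optimal up to logarithms were first found in stochastic environments \cite{ago,weiluo,suk}. Marinov and Zimmert \cite{marinov} proved that such adaptation is impossible if the adversary reacts to the learner. For an oblivious adversary, which fixes the losses in advance, Qian and Wei \cite{qian} controlled static and dynamic regret together when the losses change a known number of times. Zhang \cite{zhang} then obtained
\begin{align}
O\big(\sqrt{PMT}\log^4T\big)\label{eq:zhang}
\end{align}
for all $P$ at once and arbitrary oblivious losses in $[0,1]$, with $T$ known. This is the strongest earlier result of which we are aware.

\subsection{Regret Bounds for an Unknown Loss Range}
Against a fixed arm, an unknown range was treated by Hadiji and Stoltz \cite{hadiji} and by Putta and Agrawal \cite{putta}. Chen and Zhang \cite{chen} removed the logarithms from the worst-case bounds in that setting.

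Gokcesu and Gokcesu \cite{source} allow a generic competition class, described by a prior on arm sequences. Their main result \cite[Theorem 2]{source} bounds the expected regret, for $T\ge4M$, by
\begin{align}
D\sqrt{MT}\Big(3+\sqrt3+\sqrt3\,\frac{W}{\gamma}+\sqrt2\,\gamma\Big),\label{eq:source}
\end{align}
where $D$ is the loss range, $W$ is the complexity of the competition under the prior, and $\gamma$ is chosen in advance. Data dependent variants appear in \cite{source2}.

Under any prior, some sequence with $P$ pieces has $W\ge\log\binom{T-1}{P-1}$. Hence \eqref{eq:source} grows at least linearly in $P$ for fixed $\gamma$ and $P\le T/2$. It also keeps a logarithm when $\gamma$ is tuned to $P$.

\subsection{Contributions and Organization}
For every prior and every $\gamma\ge1$, we improve \eqref{eq:source} to
\begin{align}
C\,D\sqrt{MT}\Big(\gamma+\min\Big\{\frac W\gamma,\sqrt P\Big\}\Big),\label{eq:ours}
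\end{align}
where $C$ is an absolute constant. With $\gamma=1$, this is $O(D\sqrt{PMT})$ for all $P$ and $T$ simultaneously. It removes the factor $\log^4T$ from \eqref{eq:zhang} and closes the gap for known $P$ as well.

We borrow several ideas. From Zhang \cite{zhang} we take the plan of testing a base learner in separate rounds and letting the measured improvement pay for a larger learning rate. Randomly scheduled tests at many time scales appear in \cite{ago,weiluo}. Our base learner combines the potentials of Exp4 \cite{auer} and INF \cite{audibert}. We handle the range by tracking extreme losses as in \cite{source} and by clipping as in \cite{chen}.

The new part is the testing procedure and its schedule. Exponential weights pay a logarithm to revive an arm of tiny weight. We instead give an arm a unit stake at random times, and test it until the stake is lost. If the record of its test outcomes rises by $h$, then there are $h$ starting times from which a stake survives, one after the last visit to each height. Since the adversary is oblivious, these times do not depend on when the stakes are given. We use this classical last-visit count twice, to find a good arm and to find a good time scale.

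Section~\ref{sec:problem} states the problem and Section~\ref{sec:method} gives the algorithm. Section~\ref{sec:regret} sets the parameters and proves \eqref{eq:ours}. Section~\ref{sec:conc} discusses consequences and limitations.

\section{Problem Description}\label{sec:problem}
There are $M\ge2$ arms. Real losses $l_{t,m}$, for $t\ge1$ and $m\in\{1,\ldots,M\}$, are fixed before the game. In round $t$, the learner selects a random arm $i_t$ and observes only $l_{t,i_t}$. The range of the first $T$ rounds is
\begin{align}
D\triangleq\max_{t\le T,\,m}l_{t,m}-\min_{t\le T,\,m}l_{t,m}.
\end{align}
A competition is a deterministic arm sequence $S_T=[s_1,\ldots,s_T]$, which may depend on all the losses. The regret against it is
\begin{align}
R_{S_T}\triangleq\sum_{t=1}^T(l_{t,i_t}-l_{t,s_t}).
\end{align}

We measure the difficulty of $S_T$ in two ways. A round $t\ge2$ is a \emph{switch} if $s_t\ne s_{t-1}$, and $P$ is one plus the number of switches. Given a prior $\mu$ on infinite arm sequences, we also set
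\begin{align}
W\triangleq-\log\mu\{\text{sequences that begin with }S_T\},
\end{align}
which may be infinite. The transition weights of \cite{source} define such a prior, and our $W$ is at most the complexity $W(\Lambda_T)$ used there. The learner is given only $M$, $\mu$ and $\gamma\ge1$. If only the bound in $P$ is wanted, any $\mu$ will do.

\section{The Algorithm}\label{sec:method}
We first describe a core procedure for losses $\ell_{t,m}\in[0,1]$, summarized in Algorithm~\ref{alg:core}. Section~\ref{sec:norm} reduces the general problem to this case. The core works in epochs $k=1,2,\ldots$ with parameters $\Delta_k$, $\eta_k$ and $H_k$. We drop the index $k$ inside an epoch.

\begin{algorithm}[t]
\caption{Core Procedure for Losses in $[0,1]$}\label{alg:core}
\small
\begin{algorithmic}[1]
\STATE Set $w=\mu$
\FOR{epoch $k=1,2,\ldots$}
\STATE Rescale $w$ to mass $1/2$ and set $y_m=1/(2M)$ for all $m$
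\STATE Discard all challengers and tokens; start the thin challengers
\REPEAT
\STATE For each level whose block begins, draw its free token and activate the block if a token is available
\STATE Draw $J_t\sim p_t$ and $\omega_t$; determine the challenger in control
\STATE Let every running challenger draw its move
\STATE If the challenger in control requests a test, play a duel; otherwise select $J_t$
\STATE Answer all other tests with fair random signs
\STATE Update the base learner, the challengers and the tokens
\UNTIL{the total revenue of the epoch is at least $H_k$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Hybrid Combination to Create Base Probabilities}
The base learner keeps a measure $w$ on arm sequences and weights $y_1,\ldots,y_M>0$, with total mass one. Initially $w$ is proportional to $\mu$. At the start of each epoch, $w$ is rescaled to mass $1/2$ and each $y_m$ is set to $1/(2M)$.

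Let $w_{t,m}$ be the mass of the sequences that select $m$ at time $t$. The base learner draws a proposal $J_t$ from
\begin{align}
p_{t,m}=w_{t,m}+y_m.
\end{align}
Independently, a type $\omega_t$ is drawn uniformly from $\{0,1,2\}$. If $\omega_t=0$, the proposal is played. The loss estimates are
\begin{align}
\phi_{t,m}=\one\{\omega_t=0,\,J_t=m\}\,\frac{3\ell_{t,m}}{p_{t,m}}.
\end{align}
The weight of each sequence that selects $m$ at time $t$ is multiplied by $\exp(\eta(\theta_t-\phi_{t,m}))$, and
\begin{align}
y_m^{-1/2}\leftarrow y_m^{-1/2}+\beta(\phi_{t,m}-\theta_t),\quad\beta\triangleq\sqrt M/\Delta.\label{eq:y}
\end{align}
Here $\theta_t\ge0$ restores total mass one and keeps the right side of \eqref{eq:y} positive. It exists because the mass is at most one at $\theta_t=0$ and increases continuously to infinity. Nothing changes when $\omega_t\ne0$.

\subsection{Challengers to Collect Revenue}
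The advantage of arm $m$ over the proposal is
\begin{align}
g_{t,m}\triangleq\ell_{t,J_t}-\ell_{t,m}\in[-1,1].
\end{align}
A \emph{duel} for $m$ tosses a fair coin, and plays $m$ on heads and $J_t$ on tails. It then draws a Bernoulli variable $V$ whose mean is the observed loss. The outcome is $1-2V$ on heads and $2V-1$ on tails. Thus the outcome is a sign with mean $g_{t,m}$, and the duel saves $g_{t,m}/2$ in expectation compared with playing $J_t$.

A \emph{challenger} has a scale $u\ge32M$. Put $h=u/M$, and let $\tau(u)$ be the power of two with
\begin{align}
\frac{u^2}{2048M}<\tau(u)\le\frac{u^2}{1024M}.\label{eq:tau}
\end{align}
The challenger keeps an integer counter $c_m$ and a real capital $x_m$ for each arm, and a total \emph{revenue}. All of them start at zero. It may request a \emph{test} of an arm, which is answered by an outcome in $\{-1,1\}$. In each round it has an \emph{intensity} $\pi_t\in(0,1]$ and makes at most one of the following moves.

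\begin{itemize}
\item \emph{Trial of $m$}, with probability $1/(2M)$ for each $m$. First, with probability $\pi_t/h$, a \emph{grant} adds one to $c_m$. Next, if $c_m\ge1$, arm $m$ is tested and the outcome is added to $c_m$. Finally, if $c_m\ge h$, a \emph{transfer} adds $c_m$ to $x_m$ and resets $c_m$ to zero.
\item \emph{Bet on $m$}, with probability $x_m^2/(2Mh^2)$ for each $m$ with $x_m\ge1$. Arm $m$ is tested and the outcome is added to $x_m$.
\end{itemize}

After the move, all capitals are taxed by
\begin{align}
x_m\leftarrow x'_m=\frac{x_m}{1+\lambda x_m},
\end{align}
where $\lambda\ge0$ is the smallest number with $\sum_m(x'_m)^2\le Mh^2$. This constraint ensures that the move probabilities sum to at most one. The amount removed, $r_t$, is added to the revenue. The constraint is tight when $\lambda>0$, so
\begin{align}
r_t=\lambda\sum_mx_mx'_m\ge\lambda Mh^2.\label{eq:tax}
\end{align}
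Counters and capitals stay nonnegative. Hence, at all times,
\begin{align}
\text{revenue}\le\text{number of grants}+\text{sum of outcomes}.\label{eq:ledger}
\end{align}

\subsection{Levels to Schedule the Challengers}
An epoch has a \emph{level} $j\ge0$ whenever $u_j\triangleq2^{-j}H\ge32M$. Level $j$ has a share $\alpha_j>0$, with $\sum_j\alpha_j\le1$. It runs two kinds of challengers.

\emph{Block challengers.} The epoch is cut into blocks of $\tau_j\triangleq\tau(u_j)$ rounds. Since $\tau_{j+1}=\tau_j/4$, the blocks of different levels are nested. The level starts with no tokens. Just before each block, it receives a free token with probability $\alpha_j2^{-j}$. If it then holds a token, it spends one and is \emph{active} during the block. In an active block, it runs a fresh challenger of scale $u_j$ and intensity one. If this challenger ends the block with revenue $\rho$, the level earns $\lfloor\rho/u_j\rfloor$ tokens.

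\emph{Thin challenger.} If $\tilde u_j\triangleq\alpha_ju_j\ge32M$, one challenger of scale $\tilde u_j$ runs throughout the epoch. Its default intensity is $\alpha_j^22^{-j}$. Whenever the integer part of its revenue divided by $\tilde u_j$ increases, its intensity is set to one for the next $\tau(\tilde u_j)$ rounds.

The block challengers will find advantages that are spread over many blocks. The thin challengers will find those that are concentrated in a few.

At most one challenger is \emph{in control} of a round. If $\omega_t=1$, it is the thin challenger of level $j$ with probability $\alpha_j$. If $\omega_t=2$, it is the block challenger of the largest active level, if any. A test requested by the challenger in control is answered by a duel. Every other test is answered by a fair random sign. When there is no duel, $J_t$ is played.

The epoch ends as soon as the total revenue of all its challengers, including those of finished blocks, reaches $H$.

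\section{Parameter Design and Regret Analysis}\label{sec:regret}
We first analyze the base learner and a single challenger. We then design the shares, the epoch parameters and the loss normalization. Until the epoch parameters are set, we assume only that $H_k\ge512M$, that $\eta_k\ge1/\Delta_k$, and that $\eta_k$ is nondecreasing.

\subsection{Notations and Definitions}\label{sec:not}
Fix a competition and a run of the core with a deterministic number of rounds.
\begin{enumerate}
\item $C$ is an absolute constant that may change between occurrences, and $\log$ is the natural logarithm.
\item $\E_k$ and $\Prb_k$ are conditional on a history in which epoch $k$ is about to begin. Under them, rounds are numbered from the start of that epoch.
\item $\sigma=\sigma_k$ is the length of the epoch, which may be cut short by the end of the run. The revenue collected \emph{before} round $\sigma$ is less than $H$.
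\item $\nu=\nu_k$ is the number of switches in rounds $2,\ldots,\sigma$.
\item For the analysis, all components continue after round $\sigma$ until the end of the run, as if the epoch had not ended.
\item There are independent sources of randomness, each independent across rounds. The \emph{base source} draws $\omega_t$ and $J_t$. The \emph{thin source} drives the thin challengers and selects among them. The \emph{block source} of level $j$ drives its block challengers and, by separate coins, its free tokens. Each challenger has its own coins for duels and fair signs. Hence its outcome $\xi_{t,m}$ is defined for every arm, tested or not.
\item $\F_t$ is generated by everything drawn up to the end of round $t$, including the free tokens for blocks that begin at $t+1$.
\item A challenger has \emph{signal} $f_{t,m}\in[-1,1]$ for a filtration $(\G_t)$ if the following hold. The whole array $f$ is $\G_0$-measurable, the challenger's variables are adapted, and its intensity is predictable. Given $\G_{t-1}$, the move and the grant are decided by two independent uniform variables, which are independent of $(\xi_{t,m})_m$. Finally, $\E[\xi_{t,m}\mid\G_{t-1}]=f_{t,m}$.
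\item For signal $f$ and scale $u$, an \emph{opportunity} is an interval $I$ of at most $\tau(u)$ rounds with $\sum_{t\in I}f_{t,m}\ge16u$ for some arm $m$. It is \emph{caught} if the challenger collects revenue at least $u$ during $I$.
\end{enumerate}

\subsection{Performance Analysis}
\begin{lemma}\label{lem:base}
Let $\chi_k=3M/\Delta_k+3\eta_kM/2$. For every arm $m$ and every $(\F_t)$-stopping time $\sigma'\le\sigma$,
\begin{align}
\E_k\sum_{t\le\sigma'}g_{t,m}\le3\Delta_k+\chi_k\E_k\sigma.\label{eq:basearm}
\end{align}
Over the whole run,
\begin{align}
\E\sum_tg_{t,s_t}\le\frac W{\eta_1}+\E\sum_k(3\Delta_k+\chi_k\sigma_k).\label{eq:baseW}
\end{align}
\begin{proof}
Let $\Psi=\eta^{-1}\sum_mw_{t,m}+\beta^{-1}\sum_m\sqrt{y_m}\ge0$. At the start of an epoch, $\Psi\le\Delta/2+\Delta/\sqrt2\le5\Delta/4$.

Perform an update first with $\theta_t=0$. For $a\ge0$, we have $e^{-a}\le1-a+a^2/2$ and $(1+a)^{-1}\le1-a+a^2$. So $\Psi$ changes by at most $-\sum_mp_{t,m}\phi_{t,m}+v_t$, where
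\begin{align*}
v_t=\sum_m\Big(\frac\eta2w_{t,m}+\beta y_m^{3/2}\Big)\phi_{t,m}^2.
\end{align*}
Now raise $\theta_t$ to its actual value. The derivative of $\Psi$ along the way is the total mass, which is at most one. Summing over any initial part of the epoch gives
\begin{align}
\sum_t\sum_mp_{t,m}\phi_{t,m}\le\frac54\Delta+\sum_t(\theta_t+v_t).\label{eq:pot}
\end{align}
Given the past, $\phi_{t,m}$ has mean $\ell_{t,m}$ and second moment at most $3/p_{t,m}$. Since $\sum_m\sqrt{y_m}\le\sqrt M$, the conditional mean of $v_t$ is at most $\chi_k$.

Positivity in \eqref{eq:y} gives $\sum_{t\le\sigma'}(\theta_t-\phi_{t,m})\le\sqrt{2M}/\beta=\sqrt2\Delta$. Adding this to \eqref{eq:pot} and taking expectations proves \eqref{eq:basearm}.

For \eqref{eq:baseW}, assume $W<\infty$. Let $\exp(-\zeta_k)$ be the mass, at the start of epoch $k$, of the sequences that agree with the competition on the run. After the last epoch, define it by one more rescaling. Then $\zeta_k\ge0$ and $\zeta_1\le W+\log2$. A rescaling multiplies $w$ by at least $1/2$, so
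\begin{align*}
\sum_{t\text{ in epoch }k}(\theta_t-\phi_{t,s_t})\le\frac{\zeta_k-\zeta_{k+1}+\log2}{\eta_k}.
\end{align*}
As $\eta_k$ is nondecreasing and $1/\eta_k\le\Delta_k$, these terms sum to at most $W/\eta_1+2\log2\sum_k\Delta_k$. We add \eqref{eq:pot} for every epoch and take expectations.
\end{proof}
\end{lemma}

The next lemma shows that a challenger responds to an advantage of order $u$, with no logarithmic margin.

\begin{lemma}\label{lem:catch}
Let a challenger have scale $u$ and signal $f$ for $(\G_t)$, and let $I$ be a $\G_0$-measurable opportunity. Condition on this filtration just before $I$. If the intensity is then certain to be at least $\pi$ throughout $I$, the opportunity is caught with probability at least $\pi/8$.
\begin{proof}
Let $m$ be the arm of the opportunity, and let $G_t$ be the partial sums of $f_{t,m}$ on $I$. Remove the initial part of $I$ up to a minimizer of these sums, counting the empty sum. We may then assume that $G_t\ge0$ throughout, and the final sum is still at least $16u$. Let $t_1$ be the first round with $G_{t_1}\ge8u$. Then $G_t\le9u$ for $t\le t_1$.

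\emph{Step 1: a transfer to $x_m$ occurs in $I$ by round $t_1$ with probability at least $\pi/4$.} Consider the walk that starts at zero and adds $\xi_{t,m}$ at each trial of $m$ in $I$ up to $t_1$, whether or not a test is made. The conditional laws of the trial indicators, of these outcomes and of the grant variables are fixed by $\G_0$. So all of them are independent. The final value of the walk has mean $G_{t_1}/(2M)\ge4h$ and variance at most $\tau(u)/(2M)\le h^2/2048$. By Chebyshev's inequality, it is at least $3h$ with probability at least $1/2$.

Condition on such a walk. For each integer $a\in[0,h]$, mark the trial that follows the last visit to $a$. This marks at least $h$ distinct trials. Suppose that one of them has a grant. From that trial on, the walk stays above $a$. Until a transfer occurs, $c_m$ is therefore at least one plus the height of the walk above $a$, and every trial of $m$ is tested. The walk ends at least $2h$ above $a$, so a transfer must occur.

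The grant variables are independent of the walk. Hence some marked trial has a grant with probability at least $1-(1-\pi/h)^h\ge\pi/2$.

\emph{Step 2: after such a transfer, $I$ is caught with probability at least $1/2$.} Let $t_2\le t_1$ be the round of the first such transfer, and condition on $\G_{t_2}$. Let $\Phi_t$ be the value of $2Mh^2/x_m$ at the end of round $t$. The tax raises $1/x_m$ by $\lambda$, so by \eqref{eq:tax} it raises $\Phi$ by at most $2r_t$. In particular, $\Phi_{t_2}\le2u+2r_{t_2}$.

Consider a round $t>t_2$ with $\Phi_{t-1}\le16u$. The current capital $x=x_m$ is at least $h/8\ge4$. A bet on $m$ has probability $p=x^2/(2Mh^2)\ge1/(128M)$. Using $\xi_{t,m}^2=1$, the change of $\Phi$ due to betting is
\begin{align*}
\delta_t=\frac{\one\{\text{bet on }m\}}p\Big(-\xi_{t,m}+\frac1{x+\xi_{t,m}}\Big).
\end{align*}
Transfers only lower $\Phi$, so $\Phi_t\le\Phi_{t-1}+\delta_t+2r_t$. Moreover,
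\begin{align*}
\E[\delta_t\mid\G_{t-1}]&\le-f_{t,m}+16/h,\\
\E[\delta_t^2\mid\G_{t-1}]&\le4/p\le512M.
\end{align*}
Sum the centered $\delta_t$ over the rest of $I$, stopping once $\Phi$ exceeds $16u$. This martingale has variance at most $512M\tau(u)\le u^2/2$. By Kolmogorov's inequality, it stays below $u$ with probability at least $1/2$.

Suppose that this happens and that $I$ is not caught, so that $\sum_{t\in I}r_t<u$. Since $16\tau(u)/h\le u$, induction over $t\ge t_2$ gives
\begin{align*}
\Phi_t\le2u+2u+u+u-(G_t-G_{t_2})\le15u-G_t.
\end{align*}
The induction continues because $G_t\ge0$ keeps $\Phi_t$ below $16u$. At the end of $I$ we obtain $\Phi_t<0$, which is impossible.
\end{proof}
\end{lemma}

We extract opportunities from the competition by \emph{scanning} an interval of at most $\tau(u)$ rounds. Keep a running sum of $f_{t,s_t}$. Reset it at the start of the interval, just before each switch, and just after it reaches $16u$. Each time it reaches $16u$, the rounds since the last reset form an opportunity. These opportunities are disjoint, and each has at least $16u$ rounds. The running sum never exceeds $17u$. Hence a prefix $I'$ of the interval with $z$ completed opportunities and $\nu'$ switches satisfies
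\begin{align}
\sum_{t\in I'}f_{t,s_t}\le17u\,(z+\nu'+1).\label{eq:scan}
\end{align}

We now identify the signals in the algorithm. This step uses that the losses are fixed in advance.

\begin{lemma}\label{lem:signal}
Let $\F^j_t$ be $\F_t$ enlarged by the entire base source and the entire block sources of the levels above $j$. Let $\tilde\F_t$ be $\F_t$ enlarged by the entire base source and all block sources. For these respective filtrations, the block and thin challengers of level $j$ have the signals
\begin{align*}
f^j_{t,m}&=\one\{\omega_t=2,\text{ no level }i>j\text{ is active at }t\}\,g_{t,m},\\
\tilde f^j_{t,m}&=\alpha_j\one\{\omega_t=1\}\,g_{t,m}.
\end{align*}
Moreover, $\sigma$ is a stopping time for each filtration.
\begin{proof}
The base learner changes only when $\omega_t=0$, and then its own proposal is played. So the arrays $\omega$ and $g$ are functions of the base source. The outcomes of a block challenger of level $i$ depend only on its own coins, the base source and the activity of the larger levels. By downward induction, the activity of level $i$ is a function of the base source and the block sources of the levels $i,i+1,\ldots$.

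Thus $f^j$ is $\F^j_0$-measurable and $\tilde f^j$ is $\tilde\F_0$-measurable. In each case, the enlargement is independent of the challenger's own source. The stated means follow because a duel has mean $g_{t,m}$ and a fair sign has mean zero. Finally, $\sigma$ is already a stopping time for $(\F_t)$.
\end{proof}
\end{lemma}

In particular, whether an opportunity begins by round $\sigma$ is decided before it begins. We may therefore sum the bound of Lemma~\ref{lem:catch} over the opportunities begun by round $\sigma$.

\subsection[Designing the Level Shares]{Designing the Level Shares $\alpha_j$}
We set
\begin{align}
\alpha_j=2^{-j/8}/16,
\end{align}
whose sum is less than one. We first show that a completed epoch saves an amount of order $H$ compared with the base learner.

\begin{lemma}\label{lem:gain}
Let $A_j$ be the number of active blocks of level $j$ begun by round $\sigma$. Then
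\begin{align}
\E_k\sum_ju_jA_j&\le2H+2048\frac MH\E_k\sigma,\label{eq:active}\\
\E_k\sum_{t\le\sigma}g_{t,i_t}&\ge\frac H4-\frac MH\E_k\sigma-\frac H2\Prb_k(\text{epoch $k$ is last}).\label{eq:gain}
\end{align}
\begin{proof}
Each active block uses a token. Give a token of level $j$ the value $u_j$. The tokens earned before round $\sigma$ have total value less than $H$. By \eqref{eq:tau}, the free tokens of level $j$ have expected value at most
\begin{align*}
u_j\alpha_j2^{-j}\Big(1+\frac{\E_k\sigma}{\tau_j}\Big)\le\alpha_j\Big(H+2048\frac MH\E_k\sigma\Big).
\end{align*}
Summing over $j$ proves \eqref{eq:active}.

A challenger of scale $u$ receives $\pi_tM/(2u)$ grants per round in expectation. Over $\tau(u)$ rounds, this is at most $u/2048$. So the expected number of grants to block challengers is at most $1/2048$ of the right side of \eqref{eq:active}.

At its default intensity, the thin challenger of level $j$ receives $\alpha_jM/(2H)$ grants per round in expectation. The number of its periods at intensity one is at most its revenue before round $\sigma$ divided by $\tilde u_j$. Over all levels, these periods add at most $H/2048$ expected grants. Altogether, the expected number of grants is at most $H/2+2M\E_k\sigma/H$.

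Unless the epoch is last, its revenue is at least $H$. The expected sum of all test outcomes up to $\sigma$ equals $2\E_k\sum_{t\le\sigma}g_{t,i_t}$, by the definition of a duel. Summing \eqref{eq:ledger} over all challengers gives \eqref{eq:gain}.
\end{proof}
\end{lemma}

We next show that the base learner cannot fall far behind before the epoch ends. For Lemmas \ref{lem:count}--\ref{lem:epoch}, fix a level $j$ and write
\begin{gather*}
L=2^j,\quad u=u_j=H/L,\quad\tau=\tau_j,\quad B=\lceil L^{3/4}\rceil,\\
\Gamma_j\triangleq u\,\E_k\nu+\frac Mu\E_k\sigma+HL^{7/8}.
\end{gather*}
Scan every block of level $j$, active or not, with signal $f^j$ and scale $u$. Let $z_b$ be the number of opportunities in block $b$, capped at $B$. Let $b^*$ be the block that contains $\sigma$, and put $Z=\sum_{b\le b^*}z_b$.

A round is \emph{early} if fewer than $B$ opportunities of its block were completed before it, and \emph{late} otherwise. Whether round $t$ is early is determined by $\F_{t-1}$. The whole pattern of early rounds is determined by $\F^j_0\subseteq\tilde\F_0$.

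\begin{lemma}\label{lem:count}
We have $u\,\E_kZ\le C\Gamma_j$.
\begin{proof}
In every block, active or not, imagine running the challenger that the level would run if the block were active. Let $Y_b\le B$ be the number of the first $z_b$ opportunities that it catches. The sequence $(Y_b)$ does not depend on the free-token coins of level $j$. Put $X_0=0$ and $X_b=\sum_{b'\le b}(Y_{b'}-1)$. By Lemma~\ref{lem:catch},
\begin{align}
\frac{\E_kZ}8\le\E_k\sum_{b\le b^*}Y_b\le B+\frac{\E_k\sigma}\tau+\E_kX_{b^*-1}.\label{eq:Z}
\end{align}

Condition on all randomness except the free-token coins of level $j$. Fix an integer $q\ge0$, and suppose that $X$ reaches $L+qB$, first at index $\bar b$. For $a=0,\ldots,q-1$, let $b_a$ be the last index $b\le\bar b$ with $X_b\le aB$. The increments of $X$ are less than $B$, so $b_0<\cdots<b_{q-1}<\bar b$.

Suppose that block $b_a+1$ receives a free token. An active block $b$ spends one token and earns at least $Y_b$. By induction, after each block $b\in(b_a,\bar b]$ the level holds at least $1+X_b-X_{b_a}\ge1$ tokens. All these blocks are therefore active, and their revenue is at least $u(X_{\bar b}-X_{b_a})\ge uL=H$. It follows that $b^*\le\bar b$, and hence $X_{b^*-1}<L+qB$.

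Thus $X_{b^*-1}\ge L+qB$ requires $q$ specified coins to fail, which has probability $(1-\alpha_j/L)^q$. Summing over $q$ yields
\begin{align*}
\E_kX_{b^*-1}\le L+BL/\alpha_j\le33L^{15/8}.
\end{align*}
We insert this in \eqref{eq:Z}, and use $u/\tau\le2048M/u$ and $uL^{15/8}=HL^{7/8}$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:early}
We have
\begin{align*}
\E_k\sum_{t\le\sigma,\ t\text{ early}}\one\{\omega_t=2\}g_{t,s_t}\le C\Gamma_j.
\end{align*}
\begin{proof}
Since the largest active level is in control,
\begin{align*}
\one\{\omega_t=2\}g_{t,m}=f^j_{t,m}+\sum_{i>j}\one\{i\text{ is active at }t\}f^i_{t,m}.
\end{align*}
The blocks are nested, so the early rounds up to $\sigma$ form a prefix of every block of every level $i\ge j$. By \eqref{eq:scan}, the term $f^j$ contributes at most $17u(Z+\nu+\sigma/\tau+1)$. This has expectation at most $C\Gamma_j$ by Lemma~\ref{lem:count}.

For $i>j$, scan the blocks of level $i$ with signal $f^i$ and scale $u_i$. Let $Z_i$ count the opportunities that lie in active blocks and begin by round $\sigma$. By \eqref{eq:scan}, level $i$ contributes at most $17u_i(Z_i+\nu+A_i)$.

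Let $\rho_i$ be the revenue of the block challengers of level $i$ before round $\sigma$. At most one counted opportunity contains $\sigma$, so at most $\rho_i/u_i+1$ of them are caught. Activity is predictable, and Lemma~\ref{lem:catch} gives $u_i\E_kZ_i\le8(\E_k\rho_i+u_i)$. We sum over $i>j$, using $\sum_i\rho_i<H$, $\sum_{i>j}u_i\le u\le H$ and \eqref{eq:active}.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:late}
We have
\begin{align*}
\E_k\sum_{t\le\sigma,\ t\text{ late}}\one\{\omega_t=1\}g_{t,s_t}\le C\Gamma_j.
\end{align*}
\begin{proof}
If $\alpha_ju<32M$, a block has at most $\tau/(16u)<L^{1/8}/32<B$ opportunities, and no round is late. Otherwise the thin challenger of level $j$ exists. Put
\begin{align*}
\tilde u=\alpha_ju,\quad\tilde\tau=\tau(\tilde u),\quad\pi=\alpha_j^2/L,\quad q=\lceil L^{1/2}\rceil.
\end{align*}
The ratio $\tau/\tilde\tau$ is an integer and is at most $2/\alpha_j^2=512L^{1/4}$.

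Cut the late rounds of each block into at most $\tau/\tilde\tau$ windows of at most $\tilde\tau$ rounds. Scan each window with signal $\tilde f^j$ and scale $\tilde u$. Arrange its opportunities into consecutive groups of $2q$, leaving fewer than $2q$ at the end. All of this is determined by $\tilde\F_0$.

Let $Q$ be the number of groups begun by round $\sigma$. At most $Z/B$ of the blocks up to $b^*$ have late rounds, and $2q\tau/\tilde\tau\le2048B$. Applying \eqref{eq:scan} to each window and dividing by $\alpha_j$, we get
\begin{align}
\sum_{t\le\sigma,\ t\text{ late}}\!\!\one\{\omega_t=1\}g_{t,s_t}\le17u(2qQ+\nu+2048Z).\label{eq:late}
\end{align}

Condition on the past before a group. By repeated use of Lemma~\ref{lem:catch}, one of its first $q$ opportunities is caught with probability at least $1-(1-\pi/8)^q\ge q\pi/16$. A catch raises the revenue by at least $\tilde u$, so the intensity is then one for the rest of the window. In that case, each of the last $q$ opportunities is caught with probability at least $1/8$. The expected number of catches in the group is therefore at least $q^2\pi/128\ge\alpha_j^2/128$.

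On the other hand, all but one of the $Q$ groups end before round $\sigma$. So they contain at most $H/\tilde u+2q\le2L/\alpha_j$ catches in total. Hence $\E_kQ\le256L/\alpha_j^3$, and $uq\,\E_kQ\le CuL^{15/8}=CHL^{7/8}$. Together with \eqref{eq:late} and Lemma~\ref{lem:count}, this proves the claim.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:epoch}
For every level $j$, we have $\E_k\sum_{t\le\sigma}g_{t,s_t}\le C\Gamma_j$.
\begin{proof}
The events $\{t\le\sigma\}$ and $\{t\text{ is early}\}$ belong to $\F_{t-1}$. The type $\omega_t$ is uniform and independent of $\F_{t-1}$ and $J_t$. So the left side is three times the sum of the expectations in Lemmas \ref{lem:early} and \ref{lem:late}.
\end{proof}
\end{lemma}

Lemma~\ref{lem:epoch} charges at least $H$ to every epoch. When there are many more epochs than switches, we need a bound that charges $H$ only to the switches.

\begin{lemma}\label{lem:after}
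Let $t^*$ be the first switch after the first round of the epoch, with $t^*=\infty$ if the run has no such switch. Then
\begin{align*}
\E_k\sum_{t^*\le t\le\sigma}g_{t,s_t}\le2^{25}\Big(H\E_k\nu+\frac MH\E_k\sigma\Big).
\end{align*}
\begin{proof}
The round $t^*$ is deterministic under $\Prb_k$, and $\one\{t^*\le\sigma\}\le\nu$. The thin challenger of level zero has scale $\tilde u=H/16\ge32M$ and intensity at least $1/256$. Cut the rounds from $t^*$ onward into windows of length $\tau(\tilde u)$, and scan them with signal $\tilde f^0$.

Let $Z'$ count the opportunities begun by round $\sigma$. At most $17\cdot\one\{t^*\le\sigma\}$ of them are caught. So $\E_kZ'\le2048\cdot17\,\E_k\nu$ by Lemma~\ref{lem:catch}. At most $\sigma/\tau(\tilde u)+\nu$ windows begin by round $\sigma$, and \eqref{eq:scan} gives
\begin{align*}
\sum_{t^*\le t\le\sigma}\tilde f^0_{t,s_t}\le17\tilde u\Big(Z'+2\nu+\frac\sigma{\tau(\tilde u)}\Big).
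\end{align*}
As in Lemma~\ref{lem:epoch}, the expectation of the left side is $1/48$ of the quantity to be bounded. The claim follows from $\tilde u/\tau(\tilde u)\le2^{15}M/H$ and $48\cdot17<2^{10}$.
\end{proof}
\end{lemma}

\subsection[Designing the Epoch Parameters]{Designing the Epoch Parameters $\Delta_k$, $\eta_k$, $H_k$}
Given an upper bound $N$ on the length of the run, we set
\begin{align}
\begin{split}
\Delta_k&=\max\big\{\sqrt{MN/k},\,M\big\},\qquad H_k=2^{14}\Delta_k,\\
\eta_k&=\max\big\{1/\Delta_k,\,\gamma/\sqrt{MN}\big\}.
\end{split}\label{eq:param}
\end{align}
These choices satisfy the assumptions made so far.

\begin{theorem}\label{thm:core}
Run Algorithm~\ref{alg:core} with \eqref{eq:param} on fixed losses in $[0,1]$ for $n\le N$ rounds. For every competition,
\begin{align*}
\E\sum_{t=1}^n(\ell_{t,i_t}-\ell_{t,s_t})\le C\sqrt{MN}\Big(\gamma+\min\Big\{\frac W\gamma,\sqrt P\Big\}\Big).
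\end{align*}
\begin{proof}
The regret is at most $N$, so we may assume $N\ge M$. Let $\kappa\le n$ be the number of epochs, and put $\Sigma=\sum_{k\le\kappa}\Delta_k$. Since $\Delta_k$ is nonincreasing and $\Delta_\kappa^2\ge MN/\kappa$,
\begin{align}
\sum_{k\le\kappa}\frac{M\sigma_k}{\Delta_k}\le\frac{MN}{\Delta_\kappa}\le\kappa\Delta_\kappa\le\Sigma.\label{eq:len}
\end{align}
Consequently,
\begin{align}
\sum_{k\le\kappa}(3\Delta_k+\chi_k\sigma_k)\le8\Sigma+2\gamma\sqrt{MN}.\label{eq:cost}
\end{align}
Exactly one epoch is last. Summing \eqref{eq:gain} and using \eqref{eq:len}, we obtain
\begin{align}
\E\sum_tg_{t,i_t}\ge4095\,\E\Sigma-2^{13}\sqrt{MN}.\label{eq:credit}
\end{align}
The regret equals $\sum_tg_{t,s_t}-\sum_tg_{t,i_t}$. We bound the first sum in two ways.

\emph{The bound in $W$.} By \eqref{eq:baseW} and \eqref{eq:cost},
\begin{align*}
\E\sum_tg_{t,s_t}\le8\,\E\Sigma+(2\gamma+W/\gamma)\sqrt{MN}.
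\end{align*}
Subtracting \eqref{eq:credit} gives the claim.

\emph{The bound in $P$.} We may assume $P\le N/M$, since otherwise $N\le\sqrt{PMN}$. Then $H_k=2^{14}\sqrt{MN/k}$ for $k\le P$. Note also that $\sum_k\nu_k<P$ and $\sum_k\sigma_k\le N$.

In an epoch $k\le P$, take the level $j$ with $H_P\le u_j<2H_P$. It exists because $32M\le H_P\le H_k$, and it satisfies $2^j\le\sqrt{P/k}$. Lemma~\ref{lem:epoch} bounds $\E_k\sum_{t\le\sigma}g_{t,s_t}$ by
\begin{align*}
C\Big(H_P\E_k\nu_k+\frac M{H_P}\E_k\sigma_k+\sqrt{MN}\,P^{7/16}k^{-15/16}\Big).
\end{align*}
Since $\sum_{k\le P}k^{-15/16}\le16P^{1/16}$, these epochs contribute at most $C\sqrt{PMN}$ in expectation.

In an epoch $k>P$, we apply \eqref{eq:basearm} up to $\sigma'=\min\{\sigma,t^*-1\}$, where the competition uses one arm. We apply Lemma~\ref{lem:after} to the remaining rounds. By \eqref{eq:len}, \eqref{eq:cost} and $H_k\le H_P$, these epochs contribute at most
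\begin{align*}
(8+2^{11})\E\Sigma+2\gamma\sqrt{MN}+2^{25}PH_P.
\end{align*}
Altogether,
\begin{align*}
\E\sum_tg_{t,s_t}\le2056\,\E\Sigma+2\gamma\sqrt{MN}+C\sqrt{PMN}.
\end{align*}
After subtracting \eqref{eq:credit}, the coefficient of $\E\Sigma$ is negative, and the claim follows.
\end{proof}
\end{theorem}

\subsection{Designing the Loss Normalization}\label{sec:norm}
We now define the complete algorithm for real losses and an unknown horizon. Independently of everything else, round $t$ is a \emph{sampling round} with probability
\begin{align}
\epsilon_t=\min\big\{1,\sqrt{M/t}\big\}.
\end{align}
In a sampling round, an independent uniform arm is played. The first round is always of this kind. For $t\ge2$, let $\psi^-_t$ and $\psi^+_t$ be the smallest and largest losses seen in sampling rounds before $t$, and put $d_t=\psi^+_t-\psi^-_t$.

Each run of the core has an interval called its \emph{frame}. A fresh run starts at round $t\ge2$ if $t$ is a power of two, or if $[\psi^-_t,\psi^+_t]$ is not contained in the current frame. The new run has the frame $[\psi^-_t-d_t,\psi^+_t+d_t]$ and the parameter $N=2^{\lfloor\log_2t\rfloor}$. It uses the prior $\mu$, with sequences read from round $t$ onward.

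Let $l^c_{t,m}$ be the projection of $l_{t,m}$ onto the current frame. Let $\ell_{t,m}$ be its image under the increasing affine map from the frame onto $[0,1]$. If the frame is a point, or if $t$ is a sampling round, we instead set $\ell_{t,m}=0$ for all $m$. The core advances in every round with these losses. Its selection is played except in sampling rounds.

\begin{lemma}\label{lem:clip}
For $T\ge M$, we have
\begin{align*}
\E\sum_{t=2}^T\Big[\max_m(l_{t,m}-\psi^+_t)^++\max_m(\psi^-_t-l_{t,m})^+\Big]\le D\sqrt{MT}.
\end{align*}
\begin{proof}
In each round $t\le T$, every arm is sampled with probability at least $\epsilon_T/M=1/\sqrt{MT}$. Given the past, the mean of $d_{t+1}-d_t$ is therefore at least the bracket divided by $\sqrt{MT}$. These increments sum to $d_{T+1}\le D$.
\end{proof}
\end{lemma}

\subsection{Expected Regret Bound}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every prior $\mu$, every $\gamma\ge1$, every fixed sequence of real losses, every $T$ and every competition $S_T$, the complete algorithm satisfies
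\begin{align*}
\E[R_{S_T}]\le C\,D\sqrt{MT}\Big(\gamma+\min\Big\{\frac W\gamma,\sqrt P\Big\}\Big).
\end{align*}
\begin{proof}
The regret is at most $DT$, so we may assume $T\ge M$. The sampling rounds cost at most $D\sum_{t\le T}\epsilon_t\le2D\sqrt{MT}$ in expectation.

In any other round, the frame contains $[\psi^-_t,\psi^+_t]$. So $l_{t,i_t}-l_{t,s_t}$ exceeds $l^c_{t,i_t}-l^c_{t,s_t}$ by at most the bracket in Lemma~\ref{lem:clip}. These differences cost at most $D\sqrt{MT}$ in expectation.

It remains to bound the regret for the projected losses outside the sampling rounds. Condition on the set of sampling rounds and on the arms played in them. The runs, their frames and the losses $\ell_{t,m}$ are then deterministic, and the randomness of the core is unaffected. A run with parameter $N$ lies in $[N,2N)$, so it has at most $N$ rounds. Restricting the competition to a run increases neither $P$ nor $W$. Hence a run that starts at round $t$ contributes at most $3d_t$ times the bound of Theorem~\ref{thm:core}.

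Among the runs with the same $N$, each value of $d_t$ is more than twice the previous one, and all are at most $D$. Their frame lengths therefore sum to at most $6D$. Finally, the sum of $\sqrt N$ over the powers of two $N\le T$ is at most $4\sqrt T$.
\end{proof}
\end{theorem}

\section{Discussions and Conclusion}\label{sec:conc}
\begin{corollary}\label{cor:minimax}
Let $M\ge2$ and $1\le P\le T$. For oblivious losses of range at most $D$, the minimax expected regret against sequences with at most $P$ pieces is
\begin{align*}
\Theta\big(D\min\{\sqrt{PMT},\,T\}\big).
\end{align*}
The algorithm with $\gamma=1$ attains this order for all $D$, $P$ and $T$ simultaneously.
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and the trivial bound $DT$. By \cite[Theorem 5.1]{auer}, for each $n$ there is a distribution on $n$-round loss tables in $[0,1]$ under which every algorithm has expected regret at least $\frac1{20}\min\{\sqrt{Mn},n\}$ against the best arm. Concatenate $P$ independent tables with $n=\lfloor T/P\rfloor\ge T/(2P)$, pad with zeros, and multiply by $D$. This gives the lower bound $\frac D{40}\min\{\sqrt{PMT},T\}$.
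\end{proof}
\end{corollary}

\begin{corollary}\label{cor:var}
Let the losses be random, independent of the learner's randomness, and contained in a fixed unknown interval of length $D>0$. Let $\bar l_{t,m}$ be their means, and put $V_T=\sum_{t=2}^T\max_m|\bar l_{t,m}-\bar l_{t-1,m}|$. With $\gamma=1$,
\begin{multline*}
\sum_{t=1}^T\big(\E[l_{t,i_t}]-\min_m\bar l_{t,m}\big)\\
\le C\big(D\sqrt{MT}+(D^2MV_T)^{1/3}T^{2/3}\big).
\end{multline*}
\begin{proof}
For an integer $P\ge1$, cut the game into at most $P$ intervals of at most $\lceil T/P\rceil$ rounds. On each interval, let the competition play an arm of smallest mean in its first round. Its total mean loss exceeds $\sum_t\min_m\bar l_{t,m}$ by at most $2V_TT/P$. Apply Theorem~\ref{thm:main} conditionally on the losses, and take $P=1+\lfloor(V_T^2T/(D^2M))^{1/3}\rfloor$.
\end{proof}
\end{corollary}

For $D=1$, the second term is the order of the lower bound of Besbes, Gur and Zeevi \cite{besbes}. It is attained here without logarithms and without knowledge of $V_T$.

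\begin{remark}
The selections of the algorithm are translation and scale invariant.
\begin{proof}
Replace every loss $l$ by $al+b$ with $a>0$, and keep the same random draws. The values $\psi^\pm_t$ and the frames undergo the same map. So the restart times and the losses $\ell_{t,m}$ are unchanged, and hence so are the selections.
\end{proof}
\end{remark}

\begin{remark}
The choice $\gamma=\sqrt{W_0}$, with $W_0\ge1$, recovers the order $D\sqrt{W_0MT}$ of \cite{source} for all competitions with $W\le W_0$. The same run has regret $O(D\sqrt{(W_0+P)MT})$ against every other sequence, including those of prior probability zero. For the priors of \cite{source}, the measure $w$ can be maintained by a forward recursion over the equivalence classes. The challengers add $O(M\log T)$ stored numbers, and each round requires solving $O(\log T)$ monotone scalar equations.
\end{remark}

\begin{remark}
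The constant $C$ is large and we have not optimized it, so the improvement over \eqref{eq:zhang} and \eqref{eq:source} is in the order of the regret. The guarantee holds in expectation and for oblivious losses. By \cite{marinov}, the optimal rate for all $P$ at once is impossible against an adaptive adversary.
\end{remark}

In summary, one online algorithm attains the minimax switching regret up to an absolute constant, while keeping the known guarantee against a generic competition class. Against an oblivious adversary, not knowing the number of switches, the horizon or the loss range costs only a constant factor.

\end{document}
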